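\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Vx}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eff}{\mathrm{eff}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Infomax Interrogation of Tanh Recurrent Networks over Symmetric Polytopes is Consistent but Generically Inefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the long-run behavior of greedy D-optimal (`\emph{infomax}') interrogation of fully observed recurrent neural networks driven by Gaussian noise. The stimuli come from a compact set symmetric about the origin. We show that the rule whitens its stimuli: whenever the activities grow at most polynomially, the stimuli become uncorrelated with the state of the network. It follows that the rule is strongly consistent for bounded, continuous, strictly increasing activations. In stable linear networks it is asymptotically exactly as informative as independent random stimuli drawn from the static D-optimal design. Our main theorem concerns tanh networks of any size and with any delays, with stimuli from a symmetric polytope. Under two explicit conditions, which hold for almost all weights, the D-efficiency of the rule almost surely has upper limit below one, although a non-greedy scheme reaches efficiency one. The limiting efficiency can be arbitrarily small even for one neuron.
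\end{abstract}

\section{Introduction}\label{s:intro}

An experimenter who can stimulate a system while recording it wants to identify the system in as few steps as possible. A common recipe is greedy: always apply the stimulus whose response promises the most information. Rules of this kind are used in neurophysiology \cite{lewi} and in system identification \cite{goodwin,blanke,flex}. For systems without memory they have a firm justification. Under regularity conditions, the greedy rule is asymptotically as good as the best design \cite{wynn,paninski,pronzato,kujala}.

Our subject is the same rule in a recurrent neural network (RNN), where a stimulus also changes the state in which later stimuli are applied. P\'oczos and L\H{o}rincz \cite{source,jmlr} found that for a family of noisy RNNs the greedy information gain can be computed exactly, and that it is maximized by maximizing a quadratic form. They ended \cite{source} by asking when the resulting algorithms are consistent and efficient.

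Greedy design is known to be suboptimal in particular examples \cite{foster}, and looking ahead helps in simulated dynamical systems \cite{arbelaiz}. The available guarantees for dynamical systems concern methods that plan or optimize an input spectrum, in linear \cite{gerencser,wj} and in nonlinear models \cite{mania,wsj}. We know of no earlier result that determines what the greedy rule does in an RNN, or whether its failure is the exception or the rule.

Our results assume non-singular Gaussian noise and a compact stimulus set that is symmetric about the origin. (i) We prove a pathwise bound showing that the infomax rule decorrelates the stimulus from the state, for any activities of at most polynomial growth. (ii) We deduce strong consistency for all weights when the activation is bounded, continuous and strictly increasing. (iii) In every stable linear network, the information matrix per step has the same limit as under independent stimuli drawn from the static D-optimal design. On a cube these are coin tosses. (iv) Our main result, Theorem~\ref{t:main}, treats tanh networks with stimuli from a polytope. The rule is inefficient for \emph{every} such network whose last recurrent weight matrix is invertible and whose direct input matrix separates the vertices. Thus the optimality theorem of the memoryless case fails for almost all weights. (v) For bounded activations, and stimulus sets containing a neighborhood of the origin, we also determine what the companion rule of \cite{source} for noise estimation does after a long infomax phase.

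Section~\ref{s:model} describes the model, and Section~\ref{s:bayes} the Bayesian updates and the notion of efficiency. Section~\ref{s:white} proves (i)--(iii), Section~\ref{s:ineff} proves (iv), and Section~\ref{s:noise} proves (v). Section~\ref{s:disc} relates the proofs to earlier work and lists what remains open.

\section{The Model}\label{s:model}

Following \cite{source}, the observed activities $r_t\in\R^d$ and the stimuli, or controls, $u_t\in\U\subset\R^c$ obey
\begin{equation}\label{e:model}
r_{t+1}=g\Big(\sum_{i=0}^I F_ir_{t-i}+\sum_{j=0}^J B_ju_{t+1-j}+e_{t+1}\Big).
\end{equation}
The noise vectors $e_t$ are independent and normal, with mean zero and positive definite covariance $V$. The known map $g$ applies a continuous, strictly increasing function to each coordinate. Put
\[
p_t=[r_{t-I};\dots;r_t],\quad v_t=[u_{t-J+1};\dots;u_t],\quad z_t=[p_t;v_t],\quad x_{t+1}=[z_t;u_{t+1}].
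\]
We call $z_t$ the \emph{state}; $v_t$ is empty if $J=0$. Let $m$ be the dimension of $x_t$. With $A=[F_I,\dots,F_0,B_J,\dots,B_0]$ and $y_t=g^{-1}(r_t)$, the model reads $y_t=Ax_t+e_t$.

A \emph{strategy} chooses each control from the past, possibly at random. Let $\F_t$ be the history up to and including the choice of $u_t$. All probabilities refer to a fixed true parameter $\theta=(A,V)$ and a fixed initial state. We write $|\cdot|$ for the determinant of a matrix, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the spectral norm. The letter $\kappa$ denotes finite positive constants that do not depend on time and may change from line to line.

Throughout, $\U$ is compact, spans $\R^c$, and satisfies $\U=-\U$. Let $\xi$ be a symmetric distribution on $\U$ that maximizes $|\int uu^Td\xi|$. This is the \emph{static D-optimal design}. After a linear change of the control coordinates we may assume that
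\begin{equation}\label{e:norm}
\int uu^T\,d\xi=\Id,\qquad \|u\|^2\le c\quad\text{for all }u\in\U .
\end{equation}
The inequality is the first-order optimality condition of Kiefer and Wolfowitz \cite{kw}. For $\U=[-1,1]^c$ no change is needed, and $\xi$ can be taken to be the law of independent random signs.

\section{Bayesian Approach and Efficiency}\label{s:bayes}

The prior of \cite{source} is matrix normal for $A$, with mean $M_0$ and positive definite precision parameter $K_0$, and inverted Wishart for $V$, with scale $Q_0$. The posterior stays in this family. With $x=x_{t+1}$ and $y=y_{t+1}$, its parameters are updated by
\begin{align*}
K_{t+1}&=K_t+xx^T, & M_{t+1}&=(M_tK_t+yx^T)K_{t+1}^{-1},\\
\gamma_{t+1}&=(1+x^TK_t^{-1}x)^{-1}, & Q_{t+1}&=Q_t+\gamma_{t+1}(y-M_tx)(y-M_tx)^T .
\end{align*}
It is shown there that the posterior entropy is $-\frac d2\ln|K_t|+\frac{m+d+1}{2}\ln|Q_t|$ plus a term independent of the data. The expected information gain of the next step is maximized by the \emph{infomax rule}
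\begin{equation}\label{e:rule}
u_{t+1}\in\arg\max_{u\in\U}\ [z_t;u]^TK_t^{-1}[z_t;u].
\end{equation}
Ties may be broken in any way. The rule is unaffected by the change of coordinates in \eqref{e:norm} if $K_0$ is transformed along.

To speak of efficiency we need a benchmark. Let $g$ be bounded, so that $x_t$ ranges over a compact set once we close the range of $g$. A distribution $\mu$ of $x=[z;u]$ on this set is \emph{stationary} if one step of \eqref{e:model} from $x\sim\mu$ yields a state with the same law as $z$. Drawing the controls from $\mu(du\mid z)$ then gives a stationary trajectory. The matrices $\Omega(\mu)=\int xx^Td\mu$, with $\mu$ stationary, form a compact convex set. Let $\Omega_*$ be an element of largest determinant; it is non-singular by Theorem~\ref{t:cons} below. The \emph{D-efficiency} of a strategy at time $T$ is
\[
\eff_T=\big(\,|K_T/T|\,/\,|\Omega_*|\,\big)^{1/m}.
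\]
A strategy of limiting efficiency $1/2$, for example, needs twice as many steps as the best one to reach a given large value of $|K_T|$. We shall use two standard facts.

\begin{lem}\label{l:basic}
Let $g$ be bounded.

(a) Under any strategy, almost surely every weak limit point of the empirical distributions of $x_1,\dots,x_T$ is stationary. In particular, $\limsup|K_T/T|\le|\Omega_*|$.

(b) Two copies of the network that start in $z_0,z_0'$ and receive the same controls can be coupled step by step so that $E\sum_{t\ge1}\|x_t-x_t'\|\le\kappa\|z_0-z_0'\|$. The constant is locally uniform in $\theta$.
\end{lem}

\begin{proof}
(a) For continuous $\varphi$, the averages of $\varphi(z_t)-E[\varphi(z_t)\mid\F_t]$ tend to zero by the martingale law of large numbers. The conditional expectation is a continuous function of $x_t$. Apply this to a countable dense set of functions $\varphi$.

(b) Couple the Gaussian vectors $y_t$ and $y_t'$ maximally. Their means are bounded, so they differ with conditional probability at most $\min(1-1/\kappa,\ \kappa\|x_t-x_t'\|)$. After $\max(I+1,J)$ consecutive agreements the states coincide forever. Hence the expected time until they merge is bounded, from any pair of states. Before the first disagreement $\|x_t-x_t'\|\le\|z_0-z_0'\|$, so a disagreement occurs at all with probability at most $\kappa\|z_0-z_0'\|$. \qed
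\end{proof}

\section{The Infomax Rule as a Whitening Rule}\label{s:white}

Let us split $K_t$ according to $x=[z;u]$:
\[
K_t=\begin{pmatrix}R_t&C_t^T\\ C_t&W_t\end{pmatrix},\qquad G_t=C_tR_t^{-1},\qquad S_t=W_t-C_tR_t^{-1}C_t^T .
\]
Block inversion gives
\begin{equation}\label{e:split}
[z;u]^TK_t^{-1}[z;u]=z^TR_t^{-1}z+(u-G_tz)^TS_t^{-1}(u-G_tz).
\end{equation}
Here $G_tz$ is the least squares prediction of the control from the state, fitted to the past. So the infomax rule picks the control that this regression predicts worst. We measure the effect by
\[
\sigma_t=|S_t|^{1/c},\qquad \alpha_t=\tfrac1c\tr(C_tR_t^{-1}C_t^T),\qquad \beta_t=\tfrac1c\tr S_t-\sigma_t,
\]
and by $\psi_t=\alpha_t+\beta_t=\frac1c\tr W_t-\sigma_t$. Both $\alpha_t$ and $\beta_t$ are non-negative.

\begin{lem}\label{l:step}
Let $a_t=\frac{\sigma_t}{c}\big(\tr S_t^{-1}+\frac{2}{\sqrt c}\|S_t^{-1}G_tz_t\|\big)$. Then $a_t\ge1$, and under the infomax rule
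\begin{gather}
u_{t+1}^TS_t^{-1}G_tz_t\le0,\label{e:sign}\\
\sigma_{t+1}\ge\sigma_t+\gamma_{t+1}a_t,\qquad
\psi_{t+1}\le\psi_t+(1-\gamma_{t+1})-\gamma_{t+1}(a_t-1).\label{e:step}
\end{gather}
\end{lem}

\begin{proof}
The inequality of arithmetic and geometric means gives $a_t\ge1$. Write $S=S_t$, $w=G_tz_t$, $\rho=z_t^TR_t^{-1}z_t$ and $q=(u_{t+1}-w)^TS^{-1}(u_{t+1}-w)$. Comparing $u_{t+1}$ with $-u_{t+1}$ in \eqref{e:split} gives \eqref{e:sign}. Comparing it with the better of $\pm u$ gives
\[
q\ge u^TS^{-1}u+2|u^TS^{-1}w|\qquad\text{for all }u\in\U .
\]
By \eqref{e:norm}, every vector $b$ satisfies $\|b\|^2=\int(u^Tb)^2d\xi\le\sqrt c\,\|b\|\int|u^Tb|\,d\xi$. Averaging over $\xi$ therefore yields $q\ge ca_t/\sigma_t$.

We have $|K_{t+1}|=|K_t|(1+\rho+q)$, $|R_{t+1}|=|R_t|(1+\rho)$ and $|K_t|=|R_t||S_t|$. Hence
\[
\frac{\sigma_{t+1}}{\sigma_t}=\Big(1+\frac q{1+\rho}\Big)^{1/c}\ge1+\frac1c\ln\Big(1+\frac q{1+\rho}\Big)\ge1+\frac{q}{c(1+\rho+q)}=1+\frac{\gamma_{t+1}q}{c}.
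\]
This is the first part of \eqref{e:step}. The second follows because $\frac1c\tr W_t$ grows by at most one per step. \qed
\end{proof}

Summation gives a bound that holds along every sequence of activities, whether or not it obeys \eqref{e:model}.

\begin{thm}\label{t:white}
Let $\Lambda_T=\frac1c\tr W_0+\ln(|K_T|/|K_0|)$. Under the infomax rule, for all $T$,
\[
\tr(C_TR_T^{-1}C_T^T)\le c\psi_T\le c\Lambda_T,\qquad \|W_T-T\,\Id\|_2\le2c\sqrt{T\Lambda_T}+4c\Lambda_T .
\]
If the activities grow at most polynomially, then $\Lambda_T=O(\ln T)$.
\end{thm}

\begin{proof}
Since $1-\gamma_{t+1}\le-\ln\gamma_{t+1}=\ln(|K_{t+1}|/|K_t|)$, summing \eqref{e:step} gives $\psi_T\le\Lambda_T$ and $\sigma_T\ge T-\Lambda_T$. Also $\sigma_T\le\frac1c\tr W_T\le T+\Lambda_T$.

Let $s_-\le s_+$ be the extreme eigenvalues of $S_T$. Replacing both by $\sqrt{s_-s_+}$ preserves the geometric mean of the eigenvalues, so $c\beta_T\ge(\sqrt{s_+}-\sqrt{s_-})^2$. Moreover $s_-\le\sigma_T\le s_+\le c(T+\Lambda_T)$ and $\|W_T-S_T\|_2\le c\alpha_T$. Thus
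\begin{equation}\label{e:W}
\|W_T-\sigma_T\Id\|_2\le2c\sqrt{\psi_T(T+\Lambda_T)}+c\psi_T ,
\end{equation}
and the stated bound follows. The last claim follows from $|K_T|\le(\tr K_T)^m$. \qed
\end{proof}

For such activities the controls have empirical covariance tending to $\Id$, and their squared canonical correlations with the state sum to $O(\ln T/T)$. In this sense they are white.

\subsection{Consistency}

\begin{thm}\label{t:cons}
Let $g$ be bounded. For every $\theta$, the infomax rule almost surely satisfies $\liminf\lambda_{\min}(K_T)/T>0$ and
\[
\|M_T-A\|+\|Q_T/T-V\|=O\big(\sqrt{\ln T/T}\big).
\]
\end{thm}

\begin{proof}
By Lemma~\ref{l:basic} and Theorem~\ref{t:white}, every limit point of $K_T/T$ is $\Omega(\mu)$ for a stationary $\mu$ with $\int uz^Td\mu=0$ and $\int uu^Td\mu=\Id$. Suppose that a non-trivial linear combination of the entries of $x_{t+1}$ vanishes almost surely on the stationary trajectory of $\mu$. Order the variables in time as $\dots,u_t,r_t,u_{t+1}$, and take the latest one with a non-zero coefficient.

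It cannot be an activity $r_s$. Indeed, given all earlier variables, a non-zero linear function of $g(Ax_s+e_s)$ is not constant. Nor can it be a control $u_s$. In that case all earlier variables in the combination are entries of $z_{s-1}$, to which $u_s$ is orthogonal, while $Eu_su_s^T=\Id$. So all limit points are non-singular, and compactness gives the first claim.

Next, $M_T-A=\big((M_0-A)K_0+\sum_{t\le T}e_tx_t^T\big)K_T^{-1}$. The sum is a martingale with conditionally Gaussian increments of bounded variance, so it is $O(\sqrt{T\ln T})$. Finally $1-\gamma_t=O(1/t)$ and $y_t-M_{t-1}x_t=e_t+O(\sqrt{\ln t/t})$. Hence $Q_T=\sum_{t\le T}e_te_t^T+O(\sqrt{T\ln T})$, which gives the rate for $Q_T/T$. \qed
\end{proof}

Consistency also shows that our benchmark is fair: it can be reached without knowing $\theta$. The argument is the usual one of certainty equivalence.

\begin{prop}\label{p:attain}
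Let $g$ be bounded. There are strategies, depending on the horizon $T$ but not on $\theta$, for which $\eff_T\to1$ in probability for every $\theta$.
\end{prop}

\begin{proof}
Let $\mu$ be stationary for a parameter $\theta'$. In a \emph{$\mu$-run} of length $n$ we simulate a stationary trajectory of $\mu$ and apply its controls to the network. Each simulated response is drawn, given the observed one, from the coupling of Lemma~\ref{l:basic}(b) for $\theta'$. If $\theta'$ is the true parameter, the expected average of $xx^T$ over the run is within $\kappa/n$ of $\Omega(\mu)$, from any initial state. Under a nearby true parameter $\theta''$, the law of the run changes by at most $\kappa n\|\theta'-\theta''\|$ in total variation. The error is then at most $\kappa(1/n+n\|\theta'-\theta''\|)$.

Repeating such runs and using Lemma~\ref{l:basic}(a), we see that every stationary matrix for $\theta'$ is within this distance of one for $\theta''$, and conversely. So $|\Omega_*|$ is continuous in $\theta$.

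Now use the infomax rule for $\tau=\lceil\sqrt T\rceil$ steps, and round $(M_\tau,Q_\tau/\tau)$ to an admissible point $\hat\theta$ of a grid of mesh $1/T$. Then repeat $\hat\mu$-runs of length $n=\lceil\ln T\rceil$, where $\hat\mu$ is optimal for $\hat\theta$. By Theorem~\ref{t:cons}, $n\|\hat\theta-\theta\|\to0$. The martingale law of large numbers over the runs gives $K_T/T-\Omega(\hat\mu)\to0$ in probability. \qed
\end{proof}

\subsection{Linear Networks}

If $g$ is the identity, \eqref{e:model} has the state space form $z_{t+1}=\tilde Fz_t+\tilde Bu_{t+1}+\tilde Ee_{t+1}$. The network is \emph{stable} if $\tilde F$ has spectral radius below one. In this case whiteness determines the whole information matrix.

\begin{thm}\label{t:linear}
In a stable linear network, $K_T/T$ has the same almost sure limit under the infomax rule as under independent controls with law $\xi$. The limit is $\mathrm{diag}(R_\infty,\Id)$, where $R_\infty$ is the unique solution of
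\[
R_\infty=\tilde FR_\infty\tilde F^T+\tilde B\tilde B^T+\tilde EV\tilde E^T .
\]
\end{thm}

\begin{proof}
Under any strategy, stability gives $\|z_t\|^2=O(\ln t)$ and $\sum_{t\le T}\|z_t\|^2=O(T)$ almost surely. Therefore the martingale $\sum_{t\le T}e_tx_t^T$ is $o(T)$. Summing the outer products of the state equation, we get
\begin{equation}\label{e:stein}
R_T-\tilde FR_T\tilde F^T=\tilde BC_T\tilde F^T+\tilde FC_T^T\tilde B^T+\tilde BW_T\tilde B^T+T\tilde EV\tilde E^T+o(T).
\end{equation}
For both strategies $C_T=o(T)$ and $W_T=T\,\Id+o(T)$, by Theorem~\ref{t:white} and by the martingale law of large numbers, respectively. The map $R\mapsto R-\tilde FR\tilde F^T$ is invertible, so $R_T/T\to R_\infty$. \qed
\end{proof}

\begin{cor}\label{c:one}
Let $d=c=1$, $I=J=0$, $\U=[-1,1]$ and $A=[f,b]$ with $-1<f<1$. For a linear neuron, the limit of $|K_T/T|^{1/2}$ under the infomax rule, divided by the largest limit that any strategy attains, is
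\begin{equation}\label{e:one}
\Big(1+\frac{f^2b^2}{(1-f^2)(b^2+V)}\Big)^{-1/2}.
\end{equation}
For a tanh neuron, $\limsup\eff_T$ is arbitrarily small for suitable $f,b,V$.
\end{cor}

\begin{proof}
By \eqref{e:stein}, the entries of any limit point of $K_T/T$ satisfy $(1-f^2)R=2fbC+b^2W+V$ and $W\le1$. Maximizing first over $C$ and then over $W$ gives
\[
RW-C^2\le\frac{b^2+V}{1-f^2}+\frac{f^2b^2}{(1-f^2)^2},
\]
with equality at $W=1$, $C=fb/(1-f^2)$. These values are attained by controls $\pm1$ that switch sign with probability $(1-f)/2$, because then $E[u_{t+1}\mid\text{past}]=fu_t$ and so $C=f(fC+b)$. The infomax rule has $W=1$ and $C=0$, which gives \eqref{e:one}.

For tanh, fix $f$ and take $b=\varepsilon$, $V=\varepsilon^2$. As $|\tanh y|\le|y|$, all stationary moments of $y_t/\varepsilon$ are bounded uniformly in $\varepsilon$. As $|\tanh y-y|\le|y|^3/3$, the equations above for $R$ and for $C$ hold up to errors $O(\varepsilon^4)$ and $O(\varepsilon^3)$. So $\limsup\eff_T$ is at most \eqref{e:one} plus $O(\varepsilon^2)$. Choose $f$ close to one, and then $\varepsilon$ small. \qed
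\end{proof}

\section{Inefficiency in Tanh Networks}\label{s:ineff}

In a nonlinear network, second moments no longer determine the information matrix. An optimal control might be uncorrelated with the state and still depend on it, so whiteness alone does not settle efficiency. Our main result settles it.

\begin{thm}\label{t:main}
Let $g=\tanh$, and let the convex hull of $\U=-\U$ be a polytope with vertex set $\Vx$. Assume that $F_I$ is invertible and that $B_0u\ne B_0u'$ for all distinct $u,u'\in\Vx$. Then for all $d,c,I,J$, all positive definite $V$ and $K_0$, and any way of breaking ties, the infomax rule satisfies
\[
\limsup_{T\to\infty}\ \eff_T<1\qquad\text{almost surely.}
\]
\end{thm}

The two conditions hold for Lebesgue almost every $A$, and hence with prior probability one. They cannot simply be dropped. For the tanh neuron of Corollary~\ref{c:one} with $fb=0$, all controls $\pm1$ give the same, largest possible, value of $R$. The infomax rule is then efficient by Theorem~\ref{t:white}. For that neuron, the rule is therefore efficient if and only if $fb=0$.

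The proof has two parts. First we show that on a dense open set of states the optimal control is unique. Along suitable periodic activities, following it makes $C_t$ grow linearly. Then we show that, at a positive fraction of all times, the infomax rule does not allow such growth.

The assumptions of the theorem are in force in the rest of this section. The objective in \eqref{e:rule} is strictly convex, so the rule uses only vertices. Replacing $\U$ by $\Vx$ preserves \eqref{e:norm} and can only decrease $|\Omega_*|$. Discarding the first $J$ steps, we may thus assume that $\U=\Vx$, with state space $[-1,1]^{d(I+1)}\times\Vx^J$.

\subsection{The Optimal Control}

Let $\phi(x)=x^T\Omega_*^{-1}x$. Let $s(x)$ be what remains of $x$ after deleting its oldest activity and its oldest control. The next state consists of the new activity $r$ and of $s(x)$, and we denote it by $(r,s(x))$. For a function $h$ of the state put
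\[
\bar h(a,s)=E\,h(\tanh(a+e_1),s),\qquad a\in\R^d .
\]

\begin{lem}\label{l:bellman}
There are a continuous function $h$ and a number $\lambda$ such that
\[
\Delta(x)=\lambda+h(z)-\phi(x)-\bar h(Ax,s(x)),\qquad x=[z;u],
\]
satisfies $\min_{u\in\Vx}\Delta([z;u])=0$ for every state $z$. Under any strategy, almost surely,
\begin{equation}\label{e:gap}
\eff_T\le1-\frac1{mT}\sum_{t\le T}\Delta(x_t)+o(1).
\end{equation}
\end{lem}

\begin{proof}
We use the vanishing discount method \cite{ross}. Let $h_\delta$ be the optimal value function for the reward $\phi$ and the discount factor $\delta<1$. By Lemma~\ref{l:basic}(b), it is Lipschitz uniformly in $\delta$. Fix a state $z^\circ$. Along a sequence $\delta\to1$, the functions $h_\delta-h_\delta(z^\circ)$ converge uniformly to some $h$, and $(1-\delta)h_\delta(z^\circ)$ converges to some $\lambda$. In the limit the Bellman equation becomes $\min_u\Delta=0$.

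By telescoping and the martingale law of large numbers, every strategy satisfies
\[
\tr(\Omega_*^{-1}K_T/T)=\lambda-\frac1T\sum_{t\le T}\Delta(x_t)+o(1).
\]
First-order optimality of $\Omega_*$ gives $\tr(\Omega_*^{-1}\Omega(\mu))\le m$ for stationary $\mu$. Applying the last display and Lemma~\ref{l:basic}(a) to a strategy with $\Delta(x_t)=0$, we get $\lambda\le m$. Finally, $\eff_T\le\frac1m\tr(\Omega_*^{-1}K_T/T)$ by the inequality of means. \qed
\end{proof}

We call $u$ \emph{optimal} at $z$ if $\Delta([z;u])=0$. The next lemma is the only place where the conditions on $F_I$ and $B_0$ and the particular form of tanh are needed.

\begin{lem}\label{l:ties}
The states with a unique optimal control form a dense open set.
\end{lem}

\begin{proof}
The states at which two given controls $u\ne u'$ are both optimal form a closed set. It suffices to show that this set has empty interior. Suppose instead that it contains $[q_0;\dots;q_I;v]$ for a fixed $v$ and all activities $(q_0,\dots,q_I)$ in an open box. Let $b=B_0(u-u')\ne0$.

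We continue this state in two ways, with a free parameter $y\in\R^d$. The first history continues with the control $u$ and the activity $w=\tanh(y+b)$. The second continues with $u'$ and $w'=\tanh y$. In both, the next $I$ activities equal $(1,\dots,1)$. The later controls are chosen below. Let $x_k,x_k'$, $0\le k\le I+1$, be the successive regressors of the two histories. Their oldest activity is $q_k$ if $k\le I$, and $w$ or $w'$ if $k=I+1$. Put $D_k=\sum_{j\le k}(\phi(x_j)-\phi(x_j'))$.

We claim that for each $k\le I+1$ we can fix $q_0,\dots,q_{k-1}$ and the controls so that
\begin{equation}\label{e:tie}
D_k+\bar h(Ax_k,s(x_k))-\bar h(Ax_k',s(x_k'))=0
\end{equation}
for all $(q_k,\dots,q_I,y)$ in a non-empty open box. For $k=0$ this is the assumed tie.

Let \eqref{e:tie} hold for some $k\le I$, and regard it as an identity in $q_k$. The differences $x_j-x_j'$ do not involve $q_k$. Hence $D_k$ is affine in $q_k$, and $b_k=A(x_k-x_k')$ does not depend on $q_k$. Neither do $s=s(x_k)$ and $s'=s(x_k')$, while $Ax_k'$ is $F_Iq_k$ plus a constant. As a Gaussian convolution of a bounded function, $\bar h(\cdot,s)$ is bounded and real analytic on $\R^d$. So \eqref{e:tie} extends to all $q_k\in\R^d$, and boundedness forces $D_k$ to be constant in $q_k$. Since $F_I$ is invertible, $D_k+\bar h(a+b_k,s)-\bar h(a,s')=0$ for all $a\in\R^d$. Gaussian convolution is injective on bounded continuous functions, and therefore
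\[
D_k+h(\tanh(a+b_k),s)-h(\tanh a,s')=0\qquad\text{for all }a\in\R^d .
\]
Fix $q_k$ in its box. If $k=0$, take $a=y$. If $k\ge1$, let all coordinates of $a$ tend to $+\infty$. In both cases we obtain $D_k+h(z)-h(z')=0$, where $z,z'$ are the state parts of $x_{k+1},x_{k+1}'$. The box of the remaining variables is covered by finitely many closed sets, on each of which one pair of controls is optimal at $z$ and $z'$. One of these sets contains a smaller open box. We choose its pair as the next controls. Substituting $\Delta(x_{k+1})=\Delta(x_{k+1}')=0$ gives \eqref{e:tie} for $k+1$, and the claim follows.

For $k=I+1$, the arguments $s(x_k)$ and $s(x_k')$ are constant. So \eqref{e:tie} says that $\Psi(w)=\Psi'(w')$ for an open set of $y$, where
\[
\Psi(w)=\sum_{j\le I+1}\phi(x_j)+\bar h(Ax_{I+1},s(x_{I+1}))
\]
and $\Psi'$ is formed in the same way from the second history. Both functions are real analytic on all of $\R^d$. Since $\phi$ is positive definite and $\bar h$ is bounded, $\Psi(w)\to\infty$ as $\|w\|\to\infty$. With $\eta=\tanh b$, the addition formula gives
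\[
w_i=\frac{w_i'+\eta_i}{1+\eta_iw_i'},\qquad i=1,\dots,d .
\]
By analyticity, the identity $\Psi(w)=\Psi'(w')$ extends to the convex set of all $w'\in\R^d$ with $1+\eta_iw_i'>0$ for every $i$. Choose $i$ with $\eta_i\ne0$, and let $w_i'\to-1/\eta_i$ with the other coordinates fixed. Then $\|w\|\to\infty$, so $\Psi(w)\to\infty$, while $\Psi'(w')$ stays bounded. This is a contradiction. \qed
\end{proof}

Next we construct activities along which optimal controls accumulate correlation with the state.

\begin{lem}\label{l:cycle}
There are an integer $P$, a non-empty open box $O\subset(-1,1)^{dP}$ and $\varepsilon>0$ with the following property. Call a block of $P$ consecutive times \emph{marked} if its activities lie in $O$, and call a time $s$ a \emph{mistake} if $\Delta(x_{s+1})\ge\varepsilon$. If $[t-3P,t+nP)$ consists of $n+3$ marked blocks and contains no mistake, then $v_s$ is $P$-periodic on $[t-P,t+nP)$ and
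\[
\|C_{t+nP}-C_t\|\ge n\varepsilon .
\]
\end{lem}

\begin{proof}
By Lemma~\ref{l:ties}, the vectors $p$ such that $[p;v]$ has a unique optimal control for every $v\in\Vx^J$ form a dense open set. Intersecting it with its $I+1$ cyclic shifts, we find an $(I+1)$-periodic sequence in $(-1,1)^d$ all of whose windows of length $I+1$ lie in this set. By continuity there are $\eta,\varepsilon>0$ such that, for activities within $\eta$ of the sequence, the only control with $\Delta<\varepsilon$ is the one that is optimal for the sequence itself.

Applying these controls for one period defines a map of the finite set $\Vx^J$ into itself. Some power $k\ge1$ of this map is idempotent. Let $P=k(I+1)$. Consider consecutive blocks that are within $\eta$ of the sequence and contain no mistake. From the second block on, $p_s$ consists of activities of these blocks, so each block acts on $v_s$ by the idempotent map. From the third block on, $v_s$ and the controls are therefore $P$-periodic. They follow one of finitely many patterns.

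Now shift the first activity of the $P$-periodic word by $\zeta$, with $\|\zeta\|<\eta/2$. For each pattern, the sum of $u_{s+1}r_s^T$ over a block changes by $u\zeta^T$, where $u$ is a vertex and so non-zero. Hence all but finitely many $\zeta$ make all these sums non-zero. Fix such a $\zeta$. Take a box $O$ around the shifted word, within distance $\eta$ of the original one, and so small that each sum moves by at most half its norm on $O$. The sum of $u_{s+1}r_s^T$ over $n$ blocks is a submatrix of $C_{t+nP}-C_t$, so the claim follows after decreasing $\varepsilon$. \qed
\end{proof}

\subsection{The Infomax Control}

From now on the controls follow \eqref{e:rule}, and $\kappa$ may depend on the sample path. By Theorems~\ref{t:white} and~\ref{t:cons}, almost surely $S_t/t\to\Id$, $C_t=o(t)$, and the eigenvalues of $K_t/t$ and $R_t/t$ lie in $[1/\kappa,\kappa]$.

The noise enters through two further facts. Fix $N$. Since the means $Ax_t$ are bounded, the conditional density of $(r_t,\dots,r_{t+N-1})$ given $\F_t$ has a positive non-random lower bound on each compact subset of $(-1,1)^{dN}$. Second, for any events $E_t\in\F_{t+N}$, almost surely
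\begin{equation}\label{e:azuma}
\sum_{s\le t<s+n}\big(1_{E_t}-\Pr(E_t\mid\F_t)\big)=O\big(\sqrt{n\ln(s+n)}\big)\quad\text{uniformly in }s,n\ge1 .
\end{equation}
This follows from Azuma's inequality on each residue class modulo $N$ and the Borel--Cantelli lemma. We first use these facts to remove the logarithm from Theorem~\ref{t:white}.

\begin{lem}\label{l:bounded}
Almost surely $\sup_t\psi_t<\infty$ and $\sup_T\sum_{T\le t<2T}\|G_tz_t\|<\infty$.
\end{lem}

\begin{proof}
Write the eigenvalues of $S_t$ as $\sigma_te^{\epsilon_i}$, where $\sum\epsilon_i=0$ and $\epsilon_i\to0$. Both $\beta_t/\sigma_t$ and $\frac{\sigma_t}c\tr S_t^{-1}-1$ equal $(1+o(1))\sum\epsilon_i^2/(2c)$. Also $1-\gamma_{t+1}\le\kappa/t$. So for large $t$, \eqref{e:step} gives
\begin{equation}\label{e:drift}
\psi_{t+1}\le\psi_t+\frac\kappa t-\frac1\kappa\Big(\frac{\beta_t}t+\|G_tz_t\|\Big).
\end{equation}
Thus the second claim follows from the first.

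Suppose that $\psi_t$ is unbounded. It increases by at most $\kappa$ within any interval $[T,2T]$. Hence there is a sequence of powers of two, $T\to\infty$, with $\psi_{2T}\ge\psi_T\to\infty$. For these $T$, \eqref{e:drift} implies that $\psi_t=\psi_T+O(1)$ on $[T,2T]$ and
\begin{equation}\label{e:force}
\sum_{T\le t<2T}\Big(\frac{\beta_t}t+\|G_tz_t\|\Big)=O(1).
\end{equation}
Choose $s\in[T,3T/2]$ with $\beta_s=O(1)$, and put $\ell=\sqrt{T\psi_T}$. Then $\ell/\sqrt T\to\infty$ and $\ell=o(T)$. As $\alpha_s=\psi_T+O(1)$, we have $\|C_s\|\ge\ell/\kappa$. On $[T,2T]$ we have $\|C_t\|=O(\ell)$ and, by \eqref{e:W}, $W_t=\sigma_t\Id+O(\ell)$.

We rescale time by $t=s+\tau\ell$, $\tau\ge0$, and pass to a subsequence along which three limits exist. First, $R_s/s$ tends to a positive definite $\bar R$. Second, $C_{s+\lfloor\tau\ell\rfloor}\bar R^{-1}/\ell$ tends locally uniformly to a Lipschitz function $Y(\tau)$, with $Y(0)\ne0$. Third, the measures with mass $1/\ell$ at each point $((t-s)/\ell,x_{t+1})$, $t\ge s$, tend vaguely to a measure $d\tau\,\nu_\tau(dx)$, where the $\nu_\tau$ are probability measures. For almost every $\tau$,
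\begin{equation}\label{e:fluid}
\dot Y(\tau)\bar R=\int uz^Td\nu_\tau,\qquad Y(\tau)z=0\quad\text{for $\nu_\tau$-almost every }x=[z;u].
\end{equation}
The first relation comes from the update of $C_t$. The second comes from \eqref{e:force}, because $G_t=(\ell/s)(Y(\tau)+o(1))$ and $\ell^2/s\to\infty$.

Split $Y=[Y^p,Y^v]$ according to $z=[p;v]$. By the density bound and \eqref{e:azuma}, $p_t$ visits any given open box with frequency bounded below on all intervals of length comparable to $\ell$. Using a countable base of boxes, we see that the law of $p$ under $\nu_\tau$ has full support for almost every $\tau$. If $Y^p(\tau)\ne0$, then \eqref{e:fluid} confines $p$ to finitely many proper affine subspaces. Therefore $Y^p\equiv0$. If $J=0$, this already contradicts $Y(0)\ne0$.

Let $J>0$ and fix $v\in\Vx^J$. The Lipschitz function $Y^v(\tau)v$ vanishes at almost every $\tau$ at which $\nu_\tau$ gives positive mass to $v$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. As $\Vx^J$ is finite, $\dot Y(\tau)z=0$ holds $\nu_\tau$-almost surely, for almost every $\tau$. Hence
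\[
\tr(\dot Y\bar R\dot Y^T)=\int u^T\dot Yz\,d\nu_\tau=0,
\]
and $Y$ is constant.

Finally consider $\sum_{s\le t<s+n}v_tv_t^T$ for $n\le T/2$. Its off-diagonal blocks are, up to transposition and $O(1)$, blocks of $C_{s+n}-C_s=O(\ell)$. Its diagonal blocks are $(\sigma_{s+n}-\sigma_s)\Id+O(\ell)$, and $\sigma_{s+n}-\sigma_s\ge n/2$ by \eqref{e:step}. So $\int_0^\tau\!\int vv^Td\nu_{\tau'}d\tau'\succeq(\tau/2-\kappa)\Id$. This matrix is non-singular for large $\tau$, and $Y^v$ annihilates it by \eqref{e:fluid}. Thus $Y=0$, a contradiction. \qed
\end{proof}

Put $L_t=t^2S_t^{-1}G_t$. The next lemma limits the growth of $C_t$ over short intervals.

\begin{lem}\label{l:local}
Almost surely there is a $\kappa$ such that
\begin{equation}\label{e:L}
\sum_{t\le T}\|L_tz_t\|\le\kappa T,\qquad\|L_{t+1}-L_t\|\le\kappa
\end{equation}
for all $T,t\ge1$, and such that for every $N$ and all $t\ge t_0(N)$,
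\begin{equation}\label{e:local}
\|C_{t+N}-C_t\|^2\le\kappa\Big(N+\sum_{t\le s<t+N}\|L_tz_s\|\Big).
\end{equation}
\end{lem}

\begin{proof}
The first bound follows from Lemma~\ref{l:bounded} by summing over dyadic intervals. Write $L_t=(tS_t^{-1})\,C_t\,(tR_t^{-1})$. The outer factors are bounded and change by $O(1/t)$ per step, the first tends to $\Id$, and $C_t=o(t)$. So for fixed $N$ and $t\le s\le t+N$,
\[
L_s=L_t+(C_s-C_t)\,tR_t^{-1}+o(1)\qquad(t\to\infty).
\]
This gives the second bound. Let $\langle X,X'\rangle=\tr(X\,tR_t^{-1}X'^T)$. Its norm $\|\cdot\|_*$ is equivalent to $\|\cdot\|$, uniformly in $t$. With $X_s=u_{s+1}z_s^T=C_{s+1}-C_s$, the inequality \eqref{e:sign} at time $s$ becomes
\[
\langle C_s-C_t,X_s\rangle\le-u_{s+1}^TL_tz_s+o(1).
\]
Insert this into $\|C_{t+N}-C_t\|_*^2=\sum_s\big(\|X_s\|_*^2+2\langle C_s-C_t,X_s\rangle\big)$ to obtain \eqref{e:local}. \qed
\end{proof}

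\subsection{Proof of Theorem~\ref{t:main}}

By \eqref{e:gap}, it suffices to show that the mistakes of Lemma~\ref{l:cycle} have positive lower density among all times. Split $L_t=[L_t^p,L_t^v]$ according to $z=[p;v]$. For an integer $\Gamma$, call a time $t$ \emph{ready} if
\begin{enumerate}
\item[(a)] $[t-3P,t)$ consists of three marked blocks,
\item[(b)] $\|L_tz_s\|\le\Gamma$ for $t-P\le s<t$, and
\item[(c)] $\|L_t^p\|\le\Gamma$.
\end{enumerate}
This event belongs to $\F_t$. We use \eqref{e:azuma} below for countably many sequences of events, so almost surely it holds for all of them at once.

The times satisfying (a) have positive lower density, by the density bound and \eqref{e:azuma}. The upper density of the times violating (b) tends to zero as $\Gamma\to\infty$, by \eqref{e:L} and Markov's inequality.

The same holds for (c). If $L_t^p\ne0$, then for each $v$ the set of $p$ with $\|L_t[p;v]\|<\eta\|L_t^p\|$ lies in a slab of width at most $2\eta\sqrt c$. Fix $\eta>0$ so small that such slabs, one for each $v\in\Vx^J$, cover at most half of the cube $[-\frac12,\frac12]^{d(I+1)}$. Given $\F_t$, the vector $p_{t+I}$ avoids all of them with probability bounded below. If it does so and (c) fails, then $\|L_{t+I}z_{t+I}\|\ge\eta\Gamma-\kappa$. By \eqref{e:L} such times have upper density $O(1/\Gamma)$. By \eqref{e:azuma}, so do the times violating (c).

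Fix $\Gamma$ so large that the ready times have positive lower density. For every $n$, the ready times $t$ for which $[t,t+nP)$ consists of marked blocks also have positive lower density, again by the density bound and \eqref{e:azuma}.

Take such a time $t\ge t_0(nP)$, and suppose that $[t-3P,t+nP)$ contains no mistake. By Lemma~\ref{l:cycle}, for each $s\in[t,t+nP)$ there is an $s'\in[t-P,t)$ with $v_s=v_{s'}$. By (b) and (c),
\[
\|L_tz_s\|\le\|L_tz_{s'}\|+\|L_t^p\|\,\|p_s-p_{s'}\|\le\kappa\Gamma .
\]
Lemma~\ref{l:cycle} and \eqref{e:local} now give
\[
n^2\varepsilon^2\le\|C_{t+nP}-C_t\|^2\le\kappa\,nP\,(1+\Gamma),
\]
with $\kappa$ independent of $n$. Fix $n$ so large that this is false. Then every such interval contains a mistake. Each mistake lies in at most $(n+3)P$ of the intervals, so the mistakes have positive lower density. \qed

\section{Estimating the Noise}\label{s:noise}

For estimating $e_{t+1}$, the greedy rule of \cite{source} \emph{minimizes} the quadratic form in \eqref{e:rule}. The `$\tau$-infomax' scheme proposed there maximizes it for $\tau$ steps and minimizes it afterwards. It is argued informally in \cite{source} that the later controls are close to zero when $\tau$ is large. Whitening supplies a proof.

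\begin{cor}\label{c:noise}
Let $g$ be bounded, and let $\U$ contain a neighborhood of the origin. Almost surely, for all sufficiently large $\tau$, the $\tau$-infomax scheme satisfies
\[
u_{t+1}=G_\tau z_t\quad\text{for all }t\ge\tau,\qquad\sup_{t>\tau}\|u_t\|=O\big(\sqrt{\ln\tau/\tau}\big).
\]
Moreover, the posterior mean of $B_0$ does not change after time $\tau$.
\end{cor}

\begin{proof}
Theorems~\ref{t:white} and~\ref{t:cons} give $\|G_\tau\|=O(\sqrt{\ln\tau/\tau})$. So for large $\tau$, $G_\tau z\in\U$ for every state $z$. By \eqref{e:split}, the unique minimizer at time $t$ is $G_tz_t$ whenever this vector lies in $\U$. Since
\[
G_{t+1}-G_t=(u_{t+1}-G_tz_t)z_t^TR_{t+1}^{-1},
\]
induction gives $G_t=G_\tau$ for $t\ge\tau$. Finally,
\[
M_{t+1}-M_t=\gamma_{t+1}(y_{t+1}-M_tx_{t+1})(K_t^{-1}x_{t+1})^T,
\]
and the last $c$ coordinates of $K_t^{-1}x_{t+1}$ are $S_t^{-1}(u_{t+1}-G_tz_t)=0$. \qed
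\end{proof}

\section{Discussion and Conclusions}\label{s:disc}

For tanh networks with controls from a symmetric polytope, we have answered the question of \cite{source} for the infomax rule at almost all weights: the rule is consistent, but it is not efficient. The loss is not forced by ignorance of the weights (Proposition~\ref{p:attain}), and it has no uniform bound (Corollary~\ref{c:one}).

The closest relative of the whitening theorem comes from clinical trials. For $c=1$, rule \eqref{e:rule} is essentially the deterministic form of Atkinson's allocation rule \cite{atkinson}, with the state in the role of the covariates of a patient. That rule is designed to balance treatments against covariates, which is the right goal when the treatment cannot influence them. In a recurrent network the controls do influence later states, and balancing gives up that influence.

Several of our tools have known origins. The growth of the determinant in Lemma~\ref{l:step} follows Wynn \cite{wynn}, here applied to a Schur complement. The telescoping of $\ln|K_t|$ is familiar from stochastic regression \cite{laiwei}. Designs described by the stationary distributions of a controlled chain are the average-reward analogue of those in \cite{mutny}. The expansion of the square in Lemma~\ref{l:local} is the classical perceptron argument \cite{block}.

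Wagenmaker and Jamieson \cite{wj} exhibit linear systems in which noise inputs fall well short of planned periodic inputs. Theorem~\ref{t:linear} shows that, in stable linear networks, the infomax rule shares the long-run limitations of independent inputs. Any lasting advantage that it has there over independent random stimuli comes from their marginal distribution. For instance, uniform stimuli on the cube have covariance $\Id/3$, whereas $\xi$ has covariance $\Id$.

The results have limits. The statements on efficiency are asymptotic and say nothing against the greedy rule in short experiments. Theorem~\ref{t:main} gives no numerical value for the loss, and Proposition~\ref{p:attain} makes no claim about computational cost. Rules that look at the next state or further ahead \cite{flex,arbelaiz} are not covered. Nor are asymmetric control sets. Theorems~\ref{t:white}, \ref{t:cons} and~\ref{t:linear} include the Euclidean ball, but the proof of Theorem~\ref{t:main} needs finitely many vertices and the addition formula of tanh. Whether it extends to the ball, and to general sigmoidal activations, remains open.

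\end{document}
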